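# SAMPLED FORECASTS FOR EQUIPMENT REPLACEMENT UNDER TECHNOLOGICAL CHANGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An error bounded horizon says how far ahead to forecast. We ask how many of the model years inside it must be forecast. Suppose that physical lives are bounded, equivalent annual values lie in a known range, and technology improves. For a fixed small expected loss on the current decision, the worst case number is of exact order $\log(1/r)$ as the interest rate $r$ tends to zero, although the horizon is of order $1/r$. The years are chosen adaptively and at random. If randomization, adaptation or the assumption on technology is dropped, the worst case requires asymptotically the whole horizon as the permitted loss tends to zero.

## 1. Introduction

The current choice in a replacement problem depends on assets that have not yet been built. Sethi and Chand [1979] and Bean, Lohmann and Smith [1985] identify horizons beyond which these assets are irrelevant. Bean, Lohmann and Smith [1994] use equivalent annual values to obtain a horizon beyond which they matter by at most $\epsilon$, and point to the expense of collecting data as the reason for wanting one. Yatsenko and Hritonenko [2015] study replacement rules under a limited forecast. In all of this work the forecast covers an initial segment of the future.

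If forecasts are expensive, it is natural to minimize their number and allow years to be skipped. It is not evident that this helps. The sequences being compared have present values of order $1/r$, and their difference is wanted to within $\epsilon$. Small interpolation errors, repeated in every skipped year, can exceed this tolerance.

Let $L\ge2$ be the maximum physical life, and scale money so that equivalent annual values lie in a known interval of length one. Then a horizon of

$$H(\epsilon)=\left\lceil \frac{\ln (L/\epsilon)}{\ln(1+r)}\right\rceil$$

years limits the loss on the current decision to $\epsilon$. We prove the following for expected loss at most $\epsilon$.

1. Under improving technology, $(L/\epsilon)^{O(\log L)}\log(2/r)$ forecasts suffice. If equivalent annual value is unimodal in service life, the first factor is polynomial (Theorem 1).
2. If instead equivalent annual values change by at most a known multiple of $r$ per year, a number of forecasts independent of $r$ suffices (Theorem 1).
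3. Under improving technology, deterministic procedures need $(1-o(1))H(\epsilon)$ forecasts in the worst case as $\epsilon\to0$ with $L$ fixed. So do nonadaptive randomized procedures. With no assumption on technological change, all procedures do (Theorem 3).
4. Under improving technology, with $\epsilon\le1/300$ and $r\le\epsilon^3$, every procedure needs $\Omega(\epsilon^{-2}\log(1/r))$ forecasts in the worst case. This order is attained when $L=2$ (Theorems 2 and 4).

We know of no earlier guarantee for this model that uses a vanishing fraction of the horizon. Im et al. [2022] and Sadek and Eliáš [2024] economize on predictions in online problems, where the criterion is a competitive ratio over the whole run. Novak [1992] showed that randomization and adaptation together improve the rate for integrating monotone functions, while neither does alone. That is the closest precedent for the contrast between 1 and 3.

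The proof borrows two devices. One is the exchange argument of knapsack turnpike theory (see Shapiro and Wagner [1967] and, for replacement, Hartman and Murphy [2006]). The other is sampling the pieces of a locally computable random partition, as in Hassidim et al. [2009]. We join them through a dichotomy. If the nearly best lives allow replacement dates to be adjusted cheaply, the problem can be cut. If not, those lives have a larger common divisor, and we recurse on them.

Section 2 states the problem and Section 3 constructs the sampling procedure. Section 4 treats assets with a two-year economic life, which supply the lower bounds. Section 5 summarizes.

## 2. Problem Statement

Years are $t=0,1,2,\ldots$, and $d=1/(1+r)$. Throughout, $0<r\le1$ and $0<\epsilon\le1/2$. For $1\le n\le L$, let $\gamma_n(t)$ be the greatest equivalent annual value, revenues less costs, of an asset installed in year $t$ and kept $n$ years. The defender is among the candidates in year 0 only.

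We suppose that all $\gamma_n(t)$ lie in a known interval $[\bar\gamma-1,\bar\gamma]$. As in Bean, Lohmann and Smith [1994], subtracting $\bar\gamma$ from each year's cash flow leaves differences between strategies unchanged. We may therefore minimize the sum of the costs

$$c_n(t)=(1+d+\cdots+d^{n-1})\lambda_n(t),\qquad \lambda_n(t)=d^t(\bar\gamma-\gamma_n(t))\in[0,d^t].$$

The least cost from a replacement in year $t$ onward satisfies $U(t)=\min_n\{c_n(t)+U(t+n)\}$. The current decision is a life $n$, together with the best asset for that life. Its *loss* is $c_n(0)+U(n)-U(0)$.

**Definition:** A *forecast* of year $t\ge1$ reveals the cash flows of that year's challengers, and hence $\gamma_1(t),\ldots,\gamma_L(t)$. A *procedure* knows $r$, $L$, $\bar\gamma$ and the data of year 0. It obtains forecasts and then makes the current decision. It *uses $q$ forecasts* if it never asks for more than $q$. It is *nonadaptive* if the years chosen do not depend on the answers. It is *$\epsilon$-optimal* on a class of problems if its expected loss is at most $\epsilon$ on each of them.

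The expectation is over the procedure's own random numbers. The technology is not random.

**Lemma 1:** If $t\le u\le v<t+L$, then $|U(u)-U(v)|\le Ld^t$.

**Proof:** One-year lives from $u$ to $v$ give $U(u)\le Ld^t+U(v)$. An optimal sequence from $u$ has a replacement date $x\in[v,v+L)$, and $U(v)\le Ld^t+U(x)\le Ld^t+U(u)$. ∎

Hence ignoring all purchases from year $H(\epsilon)$ onward changes the differences among $U(1),\ldots,U(L)$ by at most $\epsilon$, and gives loss at most $\epsilon$. To use fewer forecasts we need either one of the following assumptions.

**Assumption 1 (improving technology):** $\lambda_n(t+1)\le\lambda_n(t)$ for all $n$ and $t\ge1$.

**Assumption 2 (gradual change):** $|\gamma_n(t+1)-\gamma_n(t)|\le\beta r$ for all $n$ and $t\ge1$, where $\beta$ is known.

Assumption 1 holds whenever each $\gamma_n(t)$ is nondecreasing in $t$. It allows breakthroughs at unknown dates. We call a problem *unimodal* if, in each year $t\ge1$, the lives for which $\gamma_n(t)$ exceeds any given level are consecutive integers.

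## 3. Sampling the Horizon

We first measure time by the amount of change in the data.

**Definition:** Under Assumption 1, let $s(t)=-Ld^t-\sum_n\lambda_n(t)$ and set $\beta=0$. Under Assumption 2, let $s(t)=-(L+1+\beta)d^t$. The *mass* of an interval of years is $\mu[u,v)=s(v)-s(u)$, for $1\le u\le v$.

Every nonempty interval has positive mass, at most $2L+\beta$. In both cases (the second because $dr=1-d$),

$$|\lambda_n(t+1)-\lambda_n(t)|+L(1-d)d^t\le\mu[t,t+1).\tag{1}$$

Since $0\le n\lambda_n(t)-c_n(t)\le nL(1-d)d^t$, this gives

$$|c_n(u)-c_n(v)|\le L\,\mu[u,v),\tag{2}$$

$$|c_n(t')-n\lambda_n(t)|\le n\,\mu(I)\quad\text{for } t,t' \text{ in an interval } I.\tag{3}$$

**Lemma 2:** If purchases with distinct dates in $[u,v]$ are each moved by at most $\ell$ years within $[u,v]$, their total cost changes by at most $2\ell L\,\mu[u,v)$.

**Proof:** At most $2\ell$ of them pass between any two consecutive years. Apply (2). ∎

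Fix a horizon $H\ge2$. All intervals $[a,b)$ in this section have $1\le a$ and $b\le H$. A *probe* is either a forecast or the location, for a given $y\in[s(1),s(H))$, of the year $t$ with $s(t)\le y<s(t+1)$. Under Assumption 1 a probe takes at most $\lceil\log_2H\rceil$ forecasts, by bisection. Under Assumption 2 it takes at most one.

**Definition:** Let $A$ be a nonempty set of lives, let $I=[a,b)$, and let $0\le i,j<L$. A *chain* is a sequence $a+i=t_0<\cdots<t_k=b+j$, with $k\ge0$, whose increments lie in $A$ and whose purchase dates $t_0,\ldots,t_{k-1}$ lie in $I$. Let $W^A_I(i,j)$ be the least cost of such a chain, or $+\infty$ if there is none.

The matrix for the union of two adjacent intervals is the min-plus product $\otimes$ of their matrices. Only differences between entries affect a decision. For matrices that are infinite in the same positions, we therefore put

$$\rho(X,Y)=\max(X-Y)-\min(X-Y),$$

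taken over the finite positions. This distance obeys the triangle inequality, and

$$\rho(X\otimes X',Y\otimes Y')\le\rho(X,Y)+\rho(X',Y').\tag{4}$$

An *$\eta$-estimate* of $W_I^A$ is a random matrix $\hat W$, infinite in the same positions, with $E\rho(\hat W,W_I^A)\le\eta\,\mu(I)$.

**Definition:** Given $A$, let $g=\gcd A$ and $\lambda^*(t)=\min_{n\in A}\lambda_n(t)$. The *margin* $\sigma(t)$ is the least $\sigma\ge0$ for which $\{n\in A:\lambda_n(t)\le\lambda^*(t)+\sigma\}$ has greatest common divisor $g$. When $\sigma(t)>0$, let

$$A'(t)=\{n\in A:\lambda_n(t)<\lambda^*(t)+\sigma(t)\}.$$

By minimality of the margin, $\gcd A'(t)\ge2g$. By (1),

$$|\sigma(u)-\sigma(v)|\le2\mu[u,v).\tag{5}$$

We first treat intervals on which the margin is large. Call a nonempty interval $I=[a,b)$ *calm* if $\sigma(t)\ge4L\mu(I)$ for all $t\in I$. Its nonempty subintervals are then calm. On a calm interval, call a purchase *inferior* if its life is not in $A'(a)$.

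**Lemma 3:** An optimal chain on a calm interval has at most $L-1$ inferior purchases other than its last purchase.

**Proof:** Let the life $p$ attain $\lambda^*(a)$, and suppose there are $p$ such purchases. By the pigeonhole principle applied to partial sums, some nonempty subset of them has total life $\ell$ divisible by $p$. Delete this subset. Close the gaps by moving purchases earlier, leaving the last purchase in place, and fill the $\ell$ years before it with lives $p$.

Write $\mu=\mu(I)$. By (3), the deleted cost is at least $\ell(\lambda^*(a)+\sigma(a)-\mu)$, and the inserted cost is at most $\ell(\lambda^*(a)+\mu)$. By Lemma 2 the moves cost at most $2\ell L\mu$. The saving is at least $\ell(2L-2)\mu>0$, a contradiction. ∎

Since inferior purchases are few, they can be confined to prescribed years. Let $h=\eta\mu(I)/(4L^4)$. Divide $I$ into at most $\lceil4L^4/\eta\rceil$ *cells* according to the value of $\lfloor\mu[a,t)/h\rfloor$. The *core* of a cell $[u,v)$ is $[u+L^2,v-L)$, which may be empty. Define $\bar W$ like $W_I^A$, but with inferior purchases forbidden in the cores.

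**Lemma 4:** If $I$ is calm, then $W_I^A\le\bar W\le W_I^A+\eta\mu(I)/2$.

**Proof:** Take an optimal chain. In each cell $[u,v)$, keep the last purchase in place and bring the other inferior purchases to the front, preserving the order of the rest. The first purchase in the cell is before $u+L$. By Lemma 3, those brought forward are therefore before $u+L^2$. The last purchase is no earlier than $v-L$. Thus the core contains no inferior purchase.

The values of $s$ within a cell differ by less than $h$. By (2), moving its inferior purchases costs at most $L^2h$. The others move by at most $L(L-1)$ years, which costs at most $2L^2(L-1)h$ by Lemma 2. Fewer than $L$ cells are changed, so the total increase is at most $2L^4h$. ∎

The matrix $\bar W$ is a product of one-year matrices and of the matrices of the cores for the set $A'(a)$. By (4), an $\eta$-estimate on a calm interval is therefore obtained from $O(L^2)$ probes per cell and an $(\eta/2)$-estimate for $A'(a)$ on each core.

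We next show that a small margin makes it cheap to cut the problem. Let $R$ be the least multiple of $g$ that is at least $2L^2$, so $R\le3L^2$. Suppose that $I=[a,b)$ consists of consecutive *frames* of $2R$ years. For a frame $f$, let $m_f$ be its mass and $\sigma_f$ the margin in its first year.

Mark some frames, with midpoints $z_1<\cdots<z_k$, where $k\ge1$. These points divide $I$ into two *end pieces* and $k-1$ *inner pieces*. For an inner piece $P$ and $0\le\phi<g$, put

$$\Delta_P(\phi)=W^A_P(\phi,\phi)-W^A_P(0,0).$$

With $\phi=i\bmod g$, put

$$W^\circ(i,j)=W^A_{[a,z_1)}(i,\phi)+\sum_{P\text{ inner}}W^A_P(\phi,\phi)+W^A_{[z_k,b)}(\phi,j).$$

**Lemma 5:** The numbers $\Delta_P(\phi)$ are finite, $|\Delta_P(\phi)|\le L\mu(P)$, and

$$W_I^A\le W^\circ\le W_I^A+12L^2\sum_{f\text{ marked}}(m_f+\sigma_f).$$

**Proof:** We use a standard fact. If a set $B$ of lives has greatest common divisor $g$, every multiple of $g$ that is at least $L^2$ is a sum of members of $B$. To see this, fix $p\in B$. Sums of members of $B$ reach every multiple of $g$ modulo $p$. By the pigeonhole argument of Lemma 3, fewer than $p$ terms suffice. Now add copies of $p$.

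In particular $W_P^A(0,0)$ is finite. Translation by $\phi$ matches its chains with those for $W_P^A(\phi,\phi)$. The intervals $[t,t+\phi)$ crossed by the purchases are disjoint subsets of $P$, so (2) gives the bound on $\Delta_P$.

The entry $W^\circ(i,j)$ is the least cost of a chain that passes through every $z_l+\phi$. This gives $W_I^A\le W^\circ$.

For the other inequality, take an optimal chain and a marked frame $f=[z-R,z+R)$. The chain has dates $x\in[z-R,z-R+L)$ and $y\in(z+R-L,z+R]$. Both $z+\phi-x$ and $y-z-\phi$ are multiples of $g$ that are at least $L^2$. We can thus go from $x$ to $y$ through $z+\phi$ using only lives $n\in A$ with $\lambda_n(z-R)\le\lambda^*(z-R)+\sigma_f$.

By (3), the old segment costs at least $(y-x)(\lambda^*(z-R)-m_f)$, and the new one costs at most $(y-x)(\lambda^*(z-R)+\sigma_f+m_f)$. Since $y-x\le6L^2$, the increase is at most $12L^2(m_f+\sigma_f)$. Changes in different frames do not overlap. ∎

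We now combine the two reductions. The marks must be rare enough to cost little, but frequent enough that the piece containing a given year can be explored with few probes.

**Definition:** The *depth* of $A$ is 0 if its margin vanishes for all $t\ge1$. Otherwise it is one more than the greatest depth of the sets $A'(t)$.

The greatest common divisor at least doubles at each stage, so the depth is at most $\log_2L$.

**Lemma 6:** Under either assumption, there is a randomized method that, given $A$, $I$ and $0<\eta\le1$, returns an $\eta$-estimate of $W_I^A$. If $A$ has depth at most $k\le\log_2L$, its expected number of probes is at most $(CL^{24}\eta^{-4})^{k+1}$, where $C$ is an absolute constant.

**Proof:** We use induction on the depth. Let $Q_k(\eta)$ be the worst expected number of probes at depth at most $k$. At depth 0 there are no calm intervals and no recursive calls, so we set $Q_{-1}=0$. Recursive calls use fresh random numbers. By forecasting fewer than $6L^2$ final years and applying (4), we may suppose that $I$ is a union of frames. Write $\mu=\mu(I)$ and $\alpha=\eta/(36L^2)$.

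*Marking.* Draw a Poisson process of unit intensity on $[s(a),s(b))\times[0,\infty)$. A frame $f=[u,v)$ is marked if there is a point in

$$[s(u),s(v))\times[0,\alpha/(m_f+\sigma_f)].$$

These rectangles are disjoint and have areas $\alpha m_f/(m_f+\sigma_f)$. Marks are therefore independent, and the error in Lemma 5 has expectation at most $12L^2\alpha\mu=\eta\mu/3$. No probes are spent on a mark until it is needed.

*Walking.* Let $x$ be a frame boundary and $\sigma=\sigma(x)$. A *step* from $x$, to the left or right, consists of the longest run of adjacent frames with total mass at most $\sigma/(8L)$, followed by one further frame if $I$ has one. The run may be empty. A step is located with $O(1)$ probes. By (5), the margin is at least $\sigma/2$ throughout the run, so a nonempty run is calm.

Only Poisson points of height at most $2\alpha/\sigma$ can mark a frame in a nonempty run. The expected number of such points over the run is at most $\alpha/(4L)$, and each is tested with $O(1)$ probes. The further frame is tested directly. Thus all marks in a step are found with $O(1)$ expected probes.

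Suppose that the step has its further frame. Its mass $M$ then exceeds $\sigma/(8L)$. By (5), each of its frames has

$$m_f+\sigma_f\le\sigma+3M\le10LM.$$

Its rectangles have total area at least $\alpha/(10L)$, so it contains a mark with probability at least $\alpha/(20L)$.

A *walk* takes successive steps until it finds a mark or reaches an end of $I$. The locations of the steps do not depend on the Poisson process, and different steps use disjoint parts of it. Hence a walk takes at most $20L/\alpha$ steps, and $O(L/\alpha)$ probes, in expectation.

*Estimating a piece.* Walks inward from $a$ and $b$ find the end pieces. To find the piece containing a given year, test that year's frame and walk outward from both of its ends. In each case the piece is covered by calm runs and single frames.

Forecast the years of the single frames. On the part of each run inside the piece, obtain an $(\eta/3)$-estimate from Lemma 4 and the induction hypothesis. By (4), the product is an $(\eta/3)$-estimate for the piece. The expected work per step is

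$$O(L^4/\eta)\,\bigl(L^2+Q_{k-1}(\eta/6)\bigr).$$

If the walk from $a$ finds no mark, then $I$ is the only piece and we return its estimate.

*Sampling.* Otherwise, draw $S=\lceil36L^3/\eta^2\rceil$ years from $I$, independently of each other and of the marks. Year $t$ has probability $\mu[t,t+1)/\mu$, and each draw takes one probe. For a year in an inner piece $P$, let

$$X(\phi)=\mu\,\Delta_P(\phi)/\mu(P).$$

For a year in an end piece, let $X=0$. Given the marks, $EX(\phi)=\sum_P\Delta_P(\phi)$, and $|X(\phi)|\le L\mu$ by Lemma 5. There are at most $L$ coordinates, so the error of the sample mean has expected Euclidean norm at most $L^{3/2}\mu/\sqrt S$. Its expected range over $\phi$ is at most twice this, hence at most $\eta\mu/3$.

Let $\hat X$ be the sample mean computed from the estimates of the sampled pieces. With $\phi=i\bmod g$, return

$$\hat W(i,j)=\hat W_{[a,z_1)}(i,\phi)+\hat X(\phi)+\hat W_{[z_{\rm last},b)}(\phi,j).$$

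By Lemma 5 this matrix is infinite in the correct positions. The omitted constant $\sum_PW_P^A(0,0)$ does not affect $\rho$.

Given the marks, a sample falls in $P$ with probability $\mu(P)/\mu$. Using the estimate for $P$ then perturbs $X$ by a vector of expected range at most $\eta\mu/3$. So estimating the inner pieces adds at most $\eta/3$ times their total mass to the expected error. The same holds for the end pieces. Cutting, sampling and estimating pieces thus contribute at most $\eta\mu/3$ each, and $\hat W$ is an $\eta$-estimate.

*Counting.* There are at most $2S+2$ walks, and their starting points are independent of the marks. For an absolute constant $C'$,

$$Q_k(\eta)\le C'L^{10}\eta^{-4}\bigl(L^2+Q_{k-1}(\eta/6)\bigr).$$

Since $6^k\le L^3$, every accuracy parameter in the recursion is at least $\eta/L^3$. The stated bound follows. ∎

**Theorem 1:** Under Assumption 1 there is an $\epsilon$-optimal procedure that uses

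$$(L/\epsilon)^{O(\log L)}\log(2/r)$$

forecasts. Under Assumption 2 there is one that uses $((L+\beta)/\epsilon)^{O(\log L)}$ forecasts. On unimodal problems both exponents may be replaced by $O(1)$. All implied constants are absolute.

**Proof:** Let $H=H(\epsilon/3)$, $A=\{1,\ldots,L\}$ and $\eta=\epsilon/(6L+3\beta)$. Compute an $\eta$-estimate $\hat W$ of $W=W^A_{[1,H)}$, and choose $n$ to minimize $c_n(0)+\min_j\hat W(n-1,j)$. We have

$$U(n)=\min_j\{W(n-1,j)+U(H+j)\}.$$

By Lemma 1 the loss is at most $\rho(\hat W,W)+Ld^H$, whose expectation is at most $2\epsilon/3$.

Let $Q$ be the bound in Lemma 6. If the computation calls for more than $3LQ/\epsilon$ probes, stop and choose $n$ to minimize $c_n(0)$. This happens with probability at most $\epsilon/3$, and by Lemma 1 it loses at most $L$. The procedure is therefore $\epsilon$-optimal. Converting probes into forecasts, with $H=O(r^{-1}\log(L/\epsilon))$, gives the two counts.

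In a unimodal problem, $A'(t)$ consists of consecutive integers with a common divisor greater than one. It is thus a single life, which has depth 0. Hence $A$ has depth at most 1. ∎

## 4. Application to Assets with a Two-Year Economic Life

When no asset lasts more than two years, a much simpler procedure is available.

**Theorem 2:** Under Assumption 1 with $L=2$, there is an $\epsilon$-optimal procedure that uses $2\lceil256/\epsilon^2\rceil\lceil\log_2H(\epsilon/2)\rceil$ forecasts.

**Proof:** Set all costs to zero from year $H=H(\epsilon/2)$ onward. This changes $U(1)-U(2)$ by at most $\epsilon/2$. For $n=1,2$, let $\tau_n$ be the number of years $t\ge1$ in which $c_n(t)$ is at least a level drawn uniformly from $(0,2]$. Then $c_n(t)=2\Pr(\tau_n\ge t)$, and bisection samples $\tau_n$ with $\lceil\log_2H\rceil$ forecasts. Take $S=\lceil256/\epsilon^2\rceil$ samples of each, replace these probabilities by frequencies, and solve the resulting problem.

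To bound the error, let $D(t)=U(t)-U(t+1)$ in the truncated problem, and put

$$F(t)=\sum_{u=1}^{t-1}(-1)^{u-1}c_2(u),$$

$$B(t)=F(t)+(-1)^{t-1}c_1(t),\qquad Y(t)=F(t)+(-1)^{t-1}D(t).$$

The functional equation gives $D(t)=\min\{c_1(t),c_2(t)-D(t+1)\}$. So $Y(t)$ is the minimum of $B(t)$ and $Y(t+1)$ for odd $t$, and their maximum for even $t$. Also $Y(H)=B(H)$. Hence the error in $D(1)=Y(1)$ is at most the largest error in any $B(t)$.

Now $F(t)=2\Pr(\min(\tau_2,t-1)\text{ is odd})$. Thus $B(t)/2$ is a signed sum of at most three terms, taken from $\Pr(\tau_1\ge t)$, $\Pr(\tau_2\ge t)$ and $\Pr(\tau_2<t,\ \tau_2\text{ odd})$. Each is a distribution function or its complement. For the last, replace even values of $\tau_2$ by $H+1$.

An empirical distribution function from $S$ independent samples has uniform error above $x$ with probability at most $2e^{-2Sx^2}$ (Massart [1990]). The expected error in $D(1)$ is therefore at most $6\sqrt{\pi/(2S)}\le\epsilon/2$. The loss is at most the total error in $U(1)-U(2)$. ∎

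For the lower bounds, let $L\ge2$ be arbitrary. For $t\ge1$, take

$$\gamma_2(t)=\bar\gamma-x_t,\qquad \gamma_n(t)=\bar\gamma-1\quad(n\ne2),$$

where $0\le x_t\le1/2$. These problems are unimodal. There is one challenger, with level cash flows in each scenario, so a forecast reveals only $x_t$. In year 0, let $c_1(0)=0$, $c_2(0)=\theta\in[0,1]$, and $\gamma_n(0)=\bar\gamma-1$ for $n\ge3$. A life $n\ge3$ is never better than $n$ one-year lives and can be disregarded.

Using only two-year lives from year $t$ costs $G(t)=(1+d)\sum_{k\ge0}d^{t+2k}x_{t+2k}$. Suppose that

$$G(t)-G(t+1)\le d^t\quad\text{for all }t\ge1.\tag{6}$$

Then $G$ solves the functional equation and tends to zero, so $U(t)=G(t)$ for $t\ge1$. The alternating series bound gives (6) whenever $x$ is nonincreasing. Under (6), the correct decision is determined by the sign of $Z(x)-\theta$, where

$$Z(x)=U(1)-U(2)=(1+d)\sum_{t\ge1}(-1)^{t-1}d^tx_t.$$

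The wrong decision loses $|Z(x)-\theta|$.

A single breakthrough after year $\tau\ge0$ is described by $x^\tau_t=1/2$ for $t\le\tau$ and $x^\tau_t=0$ afterward. For this sequence,

$$Z(x^\tau)=\tfrac12d+\tfrac12(-d)^{\tau+1}.\tag{7}$$

**Theorem 3:** Let $\Lambda=\ln(1/\epsilon)$. A procedure that uses $q$ forecasts must have

$$q\ge\frac{\Lambda-\ln(1+\Lambda)-5}{\ln(1+r)}$$

in each of the following cases:

(a) it is deterministic, and is $\epsilon$-optimal on the problems satisfying both Assumption 1 and Assumption 2 with $\beta=1$;

(b) it is nonadaptive, and is $\epsilon$-optimal under Assumption 1;

(c) it is $\epsilon$-optimal when neither assumption is imposed.

**Proof:** (a) Let $k=\lceil1/r\rceil$ and $N=q+k+1$. Run the procedure on $x_t=\frac12\max(0,1-t/N)$ with $\theta=Z(x)$. Form a second problem by adding $(-1)^t/(4N)$ to $x_t$ in every year $1\le t<N$ that was not forecast. Form a third by subtracting these amounts.

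Both new sequences are nonincreasing, lie in $[0,1/2]$, and change by at most $1/N\le r$ per year. The procedure makes the same decision on both, and is wrong on one. Therefore

$$\epsilon\ge\frac1{4N}\sum_{t=q+1}^{q+k}d^t\ge\frac{k\,d^{q+k}}{4N}.$$

Put $y=q\ln(1+r)$. Since $d^k\ge e^{-2}$ and $N/k\le2(1+y)$, we obtain $y+\ln(1+y)\ge\Lambda-5$. Either $y\ge\Lambda$ or $\ln(1+y)\le\ln(1+\Lambda)$, and the claim follows.

(b) Let $\theta=d/2$, and let $\pi_\tau$ be the probability that year $\tau\ge1$ is forecast. The sequences $x^{\tau-1}$ and $x^\tau$ differ only in year $\tau$. By (7) they require opposite decisions, and a mistake on either loses at least $d^{\tau+1}/2$. Adding the two expected losses gives

$$2\epsilon\ge(1-\pi_\tau)\,d^{\tau+1}/2.\tag{8}$$

Thus $\pi_\tau\ge1-4\epsilon d^{-\tau-1}$. Summing over $1\le\tau\le T=\lfloor(\Lambda-\ln4)/\ln(1+r)\rfloor-1$ gives $q\ge T-1-1/r$, which is also true if $T\le0$. Hence

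$$q\ln(1+r)\ge\Lambda-\ln4-3\ln2-1\ge\Lambda-5.$$

(c) Let $x_t=1/4$ for all $t$, and let $\theta=d/4$. Let $\pi_\tau$ be the probability that year $\tau$ is forecast on this problem. Changing $x_\tau$ alone to 0 or to $1/2$ preserves (6) and gives $Z-\theta=\pm(1+d)d^\tau/4$. So (8) holds again. ∎

For fixed $L$, this lower bound divided by $H(\epsilon)$ tends to one as $\epsilon\to0$, uniformly in $r$. In each of the three cases, consecutive forecasting is therefore asymptotically optimal in the worst case. Finally, the logarithm in Theorems 1 and 2 cannot be removed.

**Theorem 4:** Let $\epsilon\le1/300$ and $r\le\epsilon^2/100$. A procedure that uses $q$ forecasts and is $\epsilon$-optimal under Assumption 1 has

$$q\ge10^{-6}\epsilon^{-2}\log_2(\epsilon^2/r).$$

**Proof:** Let $k=\lfloor(48\epsilon)^{-2}\rfloor\ge39$, and let $w$ be the least even integer that is at least $\epsilon^2/r$. Then $w\ge100$ and $kw+1\le1/r$. For $i=1,\ldots,k$, choose $\tau_i$ independently and uniformly among the integers in $((i-1)w,iw]$. Let $x=k^{-1}\sum_ix^{\tau_i}$ and $\theta=d/2$. By (7),

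$$Z(x)-\theta=\frac{X}{2k},\qquad X=\sum_i\xi_i,\qquad \xi_i=(-d)^{\tau_i+1}.$$

Fix the procedure's random numbers so that its loss, averaged over the $\tau_i$, is at most $\epsilon$. Let $\mathcal F$ denote the answers it receives. The two decisions lose $(|X|\pm X)/(4k)$, so

$$4k\epsilon\ge E|X|-E\bigl|E[X\mid\mathcal F]\bigr|.\tag{9}$$

The alternating series bound gives $|EX|\le1/w$. Each $\xi_i$ has either sign with probability $1/2$, and $e^{-1}\le|\xi_i|\le1$. Hence $v=\operatorname{Var}X\ge k/e^2\ge4$, and $E(X-EX)^4\le3v^2+4v\le4v^2$. Hölder's inequality gives $E|X-EX|\ge\sqrt v/2$. Thus

$$E|X|\ge\sqrt k/6-1/w.$$

A forecast of year $t$ tells only whether $\tau_i\ge t$, for the window containing $t$ if there is one. Given $\mathcal F$, the $\tau_i$ are therefore independent and uniform on intervals $J_i$. There are at most $2^q$ answer sequences, and each has probability $\prod_i(|J_i|/w)$. Bounding their entropy gives $\sum_iE\log_2(w/|J_i|)\le q$. By convexity, $w^{-2u}\le1-u+w^{-2}$ for $0\le u\le1$. Taking $u=\log_w|J_i|$ yields

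$$\sum_iE|J_i|^{-2}\le\frac q{\log_2w}+\frac k{w^2}.$$

The $\xi_i$ are independent both unconditionally and given $\mathcal F$, so the variables $E[\xi_i\mid\mathcal F]$ are uncorrelated. By the alternating series bound, each is at most $1/|J_i|$ in absolute value. Consequently

$$E\bigl|E[X\mid\mathcal F]\bigr|\le\frac1w+\left(\frac q{\log_2w}+\frac k{w^2}\right)^{1/2}.$$

If $q\le(k\log_2w)/400$, then (9) gives

$$4k\epsilon\ge(1/6-0.051)\sqrt k-0.02>\sqrt k/12,$$

contrary to the choice of $k$. Hence $q>(k\log_2w)/400$. Since $k\ge\frac{39}{40}(48\epsilon)^{-2}$, the result follows. ∎

## 5. Summary

The length of a study horizon and the number of forecasts it requires can differ exponentially. With bounded lives, a known range of equivalent annual values and improving technology, a fixed small expected loss on the current decision requires $\Theta(\log(1/r))$ model years in the worst case. Deterministic and nonadaptive procedures require $\Theta(1/r)$.

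The constants in Theorem 1 are large, so it describes information requirements and does not promise savings at ordinary annual interest rates. For $L=2$, $\epsilon\le1/300$ and $r\le\epsilon^3$, the exact order under improving technology is $\epsilon^{-2}\log(1/r)$. For longer lives we have not determined the best dependence on $L$ and $\epsilon$.
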